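# Two-sided stability guarantees for switching linear systems constrained by pushdown Petri nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switching linear systems whose modes are chosen by a pushdown Petri net: a machine with one stack and finitely many unbounded counters, called buffers, that cannot be tested for zero. For every such machine, we prove that the constrained joint spectral radius $\rho$ is the supremum of the growth rates of the admissible periodic signals. We also bound transient growth by a polynomial whose degree $K$ depends only on the machine and on the dimension $n$. The matrices are arbitrary.

It follows that $\rho$ is Hölder continuous, and that finitely many observations of the continuous state certify either stability or instability when $\rho$ is at a prescribed distance from 1. This last result assumes bounds on $K$ and on the norms of the modes, small bounded noise, and a known minimal probability for each admissible word. Without buffers, $K=2^{O(qn^2)}$ is explicit for grammars with $q$ nonterminals and short rules. With buffers, we only prove that $K$ exists. With a second stack, the periodic formula, continuity and learnability all fail.

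## 1 Introduction

In a cyber-physical system, the active mode is often chosen by software and by a network. The usual model for this choice is a finite labeled graph [16]. However, programs have a call stack and networks accumulate pending packets, so the mechanism that produces the switching signal may have infinitely many states. Stability is still governed by the *constrained joint spectral radius* (CJSR) [8], but the usual tools attach one Lyapunov function to each discrete state and no longer give finite problems.

Data-driven methods bound the joint spectral radius from sampled trajectories [12, 18]. Banse, Wang and Jungers [1] extended them to labeled graphs, and proposed to reduce the required knowledge of the graph. Their second method observes continuous states only. It rests on the fact that the admissible products of length $l$ give upper bounds converging to the CJSR [1, Proposition 4]. This fact does not need a finite graph. On the other hand, it provides no rate. The user does not know which $l$ to choose, and learns nothing when the bound exceeds 1. We ask for which infinite-state mechanisms these two defects can be repaired.

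For arbitrary switching, periodic signals determine the joint spectral radius [2], with a uniform rate [3, 4]. Pointwise Hölder continuity is proved in [9], and uniform product and Hölder bounds in [7]. The periodic formula extends to finite-state constraints [13]. Dai's formula [8] covers general constraints, but it involves words that need not be repeatable, so it gives no lower bound at a finite length. For a stack, the closest works are those of Chatterjee and Velner [6] on mean payoffs, which correspond to scalar systems, and of Bui [5], who expresses the growth of *nonnegative* bilinear maps through repeatable tree patterns.

**Contributions.** Our contribution is threefold.

First, for one stack, we prove a uniform transient bound and a quantitative periodic formula (Theorem 1). For $q\ge2$ nonterminals and an unrestricted number of modes, the period needed to approximate the CJSR within a constant factor is $2^{\Theta(qn^2)}$ in the worst case.

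Second, we extend the transient bound and the periodic formula, without explicit constants, to one stack together with any number of buffers (Theorem 2). This is our main result.

Third, we derive two-sided confidence intervals from noisy continuous states, under the assumptions listed in the abstract (Theorem 3). Among machines built from stacks and counters, with silent moves allowed, we determine exactly which combinations admit such guarantees (Corollary 2).

**Outline.** Section 2 defines the model. Section 3 treats one stack, and Section 4 adds buffers. Section 5 contains the data-driven results and their limits, and Section 6 gives an example.

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\mathbb N=\{0,1,\dots\}$. The Euclidean norm and its operator norm are $\|\cdot\|$, the spectral radius is $r(\cdot)$, and $\mathbf e_i$ is the $i$-th basis vector. Vectors are compared entrywise. The empty word is $\lambda$, the length of a word $w$ is $|w|$, and a *factor* is a block of consecutive letters.

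## 2 Preliminaries

A *constraint* is a nonempty set $\mathcal L$ of words over $[m]$ that contains all factors of its elements. These words are called *admissible*. Given $\mathcal A=(A_1,\dots,A_m)$ in $\mathbb R^{n\times n}$ and $w=\sigma_1\cdots\sigma_l$, let $A_w=A_{\sigma_l}\cdots A_{\sigma_1}$, with $A_\lambda=I$.

**Definition 1 (CJSR).** Let $g(l)=\max\{\|A_w\| : w\in\mathcal L,\ |w|=l\}$, where $\max\emptyset=0$. The CJSR is
$$\rho=\rho(\mathcal L,\mathcal A)=\lim_{l\to\infty} g(l)^{1/l}=\inf_{l\ge1} g(l)^{1/l}.$$

The limit exists because $g$ is submultiplicative. The system is uniformly exponentially stable exactly when $\rho<1$. When all words are admissible, $\rho$ is the joint spectral radius (JSR).

A nonempty word $v$ is *periodic* if $v^k\in\mathcal L$ for all $k$. We set
$$\check\rho_l=\max\{r(A_v)^{1/|v|} : v\text{ periodic},\ |v|\le l\},\qquad \check\rho=\sup_l\check\rho_l .$$
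Clearly $\check\rho\le\rho$.

**Definition 2 (Stack constraint).** A context-free grammar has *short rules* if each right-hand side contains at most two nonterminals and at most three letters. A *stack constraint of size $q$* is the set of factors of the words generated by such a grammar with at most $q$ nonterminals.

Every context-free language has a grammar with short rules. We refer to [10] for this and other standard facts on grammars. All grammars are assumed to generate at least one word.

**Definition 3 (Pushdown Petri net, cf. [14]).** A *net with $d$ buffers* consists of:

- a finite set of *actions* $a$, each with an increment $\Delta(a)\in\mathbb Z^d$ and a label in $[m]\cup\{\lambda\}$;
- a context-free grammar over the actions, with start symbol $S$;
- an initial content $c\in\mathbb N^d$.

Increments are added, and labels concatenated, along a word of actions. Such a word $t$ is *executable from* $i\in\mathbb N^d$ if $i+\Delta(t')\ge0$ for every prefix $t'$ of $t$. It then *leads from $i$ to* $i+\Delta(t)$. A *run* is a prefix of a generated word that is executable from $c$. The *constraint of the net* is the set of factors of labels of runs.

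**Remark 1.** The transition sequences of a pushdown automaton form a context-free language. Definition 3 therefore covers any nondeterministic machine with finite control, one stack, and counters that it can increment and decrement but cannot test for zero. The case $d=0$ gives the stack constraints, which include all labeled graphs.

We use two facts about arbitrary switching. For a finite sequence $J=(j_1,\dots,j_k)$, possibly empty, write $Y_J=Y_{j_1}\cdots Y_{j_k}$.

**Proposition 1** ([4, Theorem 5])**.** *The JSR of finitely many $D\times D$ matrices $Y_j$ is at most*
$$2^8D^5\max_{1\le |J|\le 2D^3} r(Y_J)^{1/|J|}.$$

**Lemma 1.** *Let $Y_1,\dots,Y_D$ be operators on a real space $V$ of dimension $D$, with JSR less than $\eta\le1$. For every linear map $\Phi$ from $V$ to a normed space and every $z\in V$,*
$$\|\Phi Y_1\cdots Y_Dz\|\le D^{2D}\,\eta\,\sup_J\|\Phi Y_Jz\| .$$

Lemma 1 is a variant of [3, Theorem A]. Appendix A proves it by Bochi's argument.

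## 3 Stability guarantees under a stack constraint

### 3.1 Problem formulation

For $\theta>0$, let $\nu_\theta(w)=\theta^{-|w|}\|A_w\|$. If $\theta>\rho$, then $\nu_\theta$ is bounded on $\mathcal L$. A black-box method needs a bound that does not depend on the unknown matrices.

**Problem 1.** Given $\mathcal L$ and $n$, decide whether $\rho=\check\rho$ for all $\mathcal A$. Moreover, find an integer $K\ge1$ such that, for all $\mathcal A$, all $M\ge\max_i\|A_i\|$ and all $\theta$ with $\rho<\theta\le M$,
$$\nu_\theta(w)\le\Big(\frac{M}{\theta-\rho}\Big)^{K}\qquad\text{for all }w\in\mathcal L. \tag{1}$$

We call such a $K$ a *transient exponent* of $\mathcal L$ in dimension $n$. Any larger integer is one as well.

### 3.2 Results

In this subsection, $\mathcal L$ is a stack constraint of size $q$. We set
$$D=n^2,\qquad \kappa=3\cdot4^{4qD},\qquad B=\kappa\log\big(2^{10}D^{2D+5}\big),\qquad K(q,n)=\lceil4D^3B\rceil .$$
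Thus $K(q,n)=2^{O(qn^2)}$. This number does not depend on $m$, which will matter in Section 4.

We first find, in every long word, $D$ repeatable pieces of comparable sizes.

**Lemma 2.** *Let $w\in\mathcal L$, and let $s$ be an integer with $\kappa\le s\le|w|$. Then*
$$w=w'\,u_1\cdots u_D\,z\,v_D\cdots v_1\,w'',$$
*where the sizes $s_i=|u_iv_i|$ satisfy $s_i\ge s/\kappa$ and $\sum_i s_i\le s$. Moreover, for every sequence $J=(j_1,\dots,j_k)$ in $[D]$,*
$$w_J=w'\,u_{j_1}\cdots u_{j_k}\,z\,v_{j_k}\cdots v_{j_1}\,w''\in\mathcal L .$$

*Proof.* (i) We build a grammar for $\mathcal L$ itself. Delete the nonterminals that generate no word. For each remaining $X$, add nonterminals $X^p,X^s,X^f$ for its prefixes, suffixes and factors, each of which may produce $\lambda$. For a letter $a$, let $a^p,a^s,a^f$ stand for either $a$ or $\lambda$. For each rule $X\to\gamma_1\cdots\gamma_k$, add
$$X^p\to\gamma_1\cdots\gamma_{i-1}\gamma_i^p,\qquad X^s\to\gamma_i^s\gamma_{i+1}\cdots\gamma_k,$$
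$$X^f\to\gamma_i^f,\qquad X^f\to\gamma_i^s\gamma_{i+1}\cdots\gamma_{j-1}\gamma_j^p\quad(i<j).$$
The new grammar has short rules and at most $4q$ nonterminals, and $S^f$ generates exactly $\mathcal L$.

(ii) In a derivation tree of $w$, start at the root and keep moving to a nonterminal child with the longest yield. The yield lengths satisfy $h_0=|w|$ and $h_{t+1}\ge(h_t-3)/2$, and the last one is at most 3.

For $0\le j\le4qD$, let $t_j$ be the first index with $h_{t_j}\le s4^{-j}$. It exists because $s4^{-j}\ge3$. For $j<4qD$, we have $h_{t_j}\ge\frac38s4^{-j}$. This is clear if $t_j=0$, and otherwise follows from $h_{t_j}\ge(s4^{-j}-3)/2$ and $s4^{-j}\ge12$. Hence
$$h_{t_j}-h_{t_{j+1}}\ge s4^{-j}/8\ge s/\kappa .$$

(iii) Among these $4qD+1$ nodes, $D+1$ carry the same nonterminal $X$. They give derivations $S^f\Rightarrow^*w'Xw''$, $X\Rightarrow^*u_iXv_i$ and $X\Rightarrow^*z$ with the required sizes. The middle derivations can be omitted, repeated and reordered freely. ∎

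**Proposition 2.** *Let $s\ge\kappa$ be an integer, and let $\theta>0$ satisfy $\check\rho_{2D^3s}\le\theta e^{-B/s}$. Then every $w\in\mathcal L$ with $|w|\ge s$ satisfies*
$$\nu_\theta(w)\le\tfrac12\sup\{\nu_\theta(\tilde w) : \tilde w\in\mathcal L,\ |\tilde w|\ge|w|-s\}.$$

*Proof.* Apply Lemma 2. On $V=\mathbb R^{n\times n}$, define
$$Y_iZ=\theta^{-s_i}A_{v_i}ZA_{u_i},\qquad \Phi Z=\theta^{-|w'zw''|}A_{w''}ZA_{w'} .$$
Then $\nu_\theta(w_J)=\|\Phi Y_JA_z\|$ and $|w_J|\ge|w|-s$.

Let $J$ have length $k$ with $1\le k\le2D^3$, and put $u=u_{j_1}\cdots u_{j_k}$ and $v=v_{j_k}\cdots v_{j_1}$. Repeating $J$ shows that each of $u,v$ is periodic or empty. Moreover, $ks/\kappa\le|uv|\le2D^3s$. Since $Y_J$ is the map $Z\mapsto\theta^{-|uv|}A_vZA_u$,
$$r(Y_J)=\theta^{-|uv|}\,r(A_u)\,r(A_v)\le e^{-B|uv|/s}\le\big(2^{10}D^{2D+5}\big)^{-k}.$$
By Proposition 1, the JSR of the $Y_i$ is at most $D^{-2D}/4$. Lemma 1 with $\eta=D^{-2D}/2$ concludes. ∎

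**Theorem 1.** *Let $\mathcal L$ be a stack constraint of size $q$, and let $K=K(q,n)$.*

*(a) $K$ is a transient exponent of $\mathcal L$ in dimension $n$.*

*(b) For all $\mathcal A$ and all $l\ge K$, we have $\check\rho_l\le\rho\le e^{K/l}\check\rho_l$. In particular, $\rho=\check\rho$.*

*Proof.* (a) For $t>\log\rho$, with $\log0=-\infty$, let
$$\varphi(t)=\max_{w\in\mathcal L}\big(\log\|A_w\|-t|w|\big).$$
The maximum is attained because $g(l)e^{-tl}\to0$, and the empty word shows that $\varphi\ge0$.

Let $w$ be a maximizer. If $|w|\ge\kappa$ and $B/|w|\le t-\log\rho$, then Proposition 2 with $s=|w|$ gives $\nu_{e^t}(w)\le\nu_{e^t}(w)/2$, which is impossible. Since $\kappa\le B$ and $t-\log\rho\ge1-\rho e^{-t}$, we obtain
$$|w|\le\max\Big(\kappa,\frac{B}{t-\log\rho}\Big)\le\frac{Be^t}{e^t-\rho}.$$

The function $\varphi$ is convex and finite, hence locally Lipschitz. Wherever it is differentiable, $\varphi'(t)=-|w|$ for any maximizer $w$. Finally, $\varphi(\log M)=0$. Therefore
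$$\varphi(\log\theta)\le\int_{\log\theta}^{\log M}\frac{Be^t}{e^t-\rho}\,dt=B\log\frac{M-\rho}{\theta-\rho},$$
which implies (1).

(b) Let $s=\lfloor l/(2D^3)\rfloor$, so that $s\ge\kappa$ and $B/s\le K/l$. Suppose that $\rho>e^{B/s}\check\rho_{2D^3s}$. Then Proposition 2 applies to every $\theta>\rho$. The numbers
$$F_k=\sup\{\nu_\theta(w) : w\in\mathcal L,\ |w|\ge ks\}$$
are finite and satisfy $F_k\le F_{k-1}/2$. Hence $g(ks)\le F_02^{-k}\theta^{ks}$, and $\rho\le2^{-1/s}\theta$. Letting $\theta$ decrease to $\rho>0$ gives a contradiction. Thus $\rho\le e^{B/s}\check\rho_{2D^3s}\le e^{K/l}\check\rho_l$. ∎

The order of the exponent in (b) cannot be improved. The following is proved in Appendix B.

**Proposition 3.** *For all $q,n\ge1$, there is a stack constraint of size $q+1$, on $3qn^2-1$ letters, for which $\rho$ can be made arbitrarily large while $\check\rho_l\le1$ for every $l<2^{qn^2}$.*

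## 4 Stability guarantees with a stack and buffers

With buffers, Lemma 2 is no longer available, since deleting or repeating a piece of a run may make a later action impossible. We instead remove the buffers one at a time.

### 4.1 Reducing the number of buffers

We use the following standard fact, which underlies the construction of Karp and Miller [11].

**Lemma 3.** *For every $P\subseteq\mathbb N^d$, there is a finite set $\widehat P\subseteq(\mathbb N\cup\{\infty\})^d$ such that a vector of $\mathbb N^d$ lies below an element of $P$ if and only if it lies below an element of $\widehat P$.*

*Proof.* Take the maximal elements of the closure of $P$ in the compact space $(\mathbb N\cup\{\infty\})^d$. By compactness, each element of $P$ lies below one of them. They form an antichain, which is finite by Dickson's lemma. A finite vector below $\lim_j p_j$ lies below $p_j$ for large $j$. ∎

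A buffer with initial content $\infty$ never blocks an action. We regard it as deleted.

**Proposition 4.** *Let $\mathcal L$ be the constraint of a net with $d\ge1$ buffers. There exist*

- *a set $\mathcal L'\subseteq\mathcal L$ that is a finite union of constraints of nets with fewer than $d$ buffers,*
- *a grammar $H$ with at most two symbols on each right-hand side,*
- *a nonempty set $T_b\subseteq\mathcal L'$ for each letter $b$ of $H$,*

*with the following property. Let $\mathcal T$ consist of the words $z_1\cdots z_k$ such that $z_i\in T_{b_i}$ for some word $b_1\cdots b_k$ generated by $H$. Then $\mathcal T\subseteq\mathcal L$, and every word of $\mathcal L$ is a factor of a word of $\mathcal T\mathcal L'\mathcal L'$.*

*Proof.* The case $\mathcal L=\{\lambda\}$ is trivial. Otherwise, we may assume that all rules of the net have the form $X\to YZ$ or $X\to a$, and that every nonterminal generates a word.

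**(i) Low and high pairs.** Let $\mathrm{In}(X)$ be the set of contents $i$ such that $S\Rightarrow^*tX\gamma$ for some sequence of symbols $\gamma$ and some word of actions $t$ leading from $c$ to $i$. Let $\mathrm{Out}(X,i)$ be the set of contents to which a word derived from $X$ leads from $i$.

Let $R$ bound the entries of $c$ and the finite entries of all vectors in the sets $\widehat{\mathrm{In}(X)}$. A pair $(X,i)$ with $i\in\mathrm{In}(X)$ is *low* if all entries of $i$ are at most $R$, and *high* otherwise. There are finitely many low pairs. Let $R'\ge R$ bound the finite entries of all vectors in the sets $\widehat{\mathrm{Out}(X,i)}$ with $(X,i)$ low.

**(ii) The set $\mathcal L'$.** Form a finite graph on the low pairs. For each low pair $(X,i)$ and rule $X\to YZ$, draw an edge to $(Y,i)$ marked $Z$. Draw also an unmarked edge to each low pair $(Z,j)$ with $j\in\mathrm{Out}(Y,i)$.

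A path from $(S,c)$ to $(X,i)$ with marks $Z_1,\dots,Z_k$ gives a derivation
$$S\Rightarrow^*t\,X\,Z_k\cdots Z_1,\qquad t\text{ leading from }c\text{ to }i. \tag{2}$$
These sequences $Z_k\cdots Z_1$ form a regular language. The words of actions derived from them thus form a context-free language $C(X,i)$.

Let $\mathcal L'$ be the union of the following constraints.

1. The words of $\mathcal L$ of length at most 1.
2. For each $X$ and each $\hat\imath\in\widehat{\mathrm{In}(X)}$ with an infinite entry, the constraint of the net with start symbol $X$ and initial content $\hat\imath$.
3. For each low $(X,i)$ with $C(X,i)\ne\emptyset$ and each $\hat o\in\widehat{\mathrm{Out}(X,i)}$ with an infinite entry, the constraint of the net with language $C(X,i)$ and initial content $\hat o$.

All of them have fewer than $d$ buffers. We check that they lie in $\mathcal L$.

A run of kind 2 is executable from a finite vector below $\hat\imath$, hence from some element of $\mathrm{In}(X)$. It is therefore a suffix of a run of the original net.

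Likewise, a run of kind 3 is executable from some $o\in\mathrm{Out}(X,i)$. Precede it by the corresponding word $t$ of (2), followed by a word derived from $X$ that leads from $i$ to $o$. This gives a run of the original net.

**(iii) The grammar $H$.** A *triple* is a symbol $[X,i,o]$ with $i\in\mathrm{In}(X)$, $o\in\mathrm{Out}(X,i)$, and all entries of $i$ and $o$ at most $R'$. It is low or high according to $(X,i)$.

The nonterminals of $H$ are the low triples and a symbol $\langle X,i\rangle$ for each low pair. The start symbol is $\langle S,c\rangle$. For each low pair $(X,i)$ and rule $X\to YZ$, we include those of the following rules whose symbols exist:
$$[X,i,o]\to[Y,i,j]\,[Z,j,o],$$
$$\langle X,i\rangle\to\langle Y,i\rangle\ \ \big|\ \ [Y,i,j]\ \ \big|\ \ [Y,i,j]\,\langle Z,j\rangle .$$
We add $\langle X,i\rangle\to\lambda$. For low triples, we add $[X,i,o]\to a$ whenever $X\to a$ is a rule and $o=i+\Delta(a)$.

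The letters of $H$ are the high triples and the actions occurring in these rules. For an action $a$, let $T_a$ consist of its label, which is of kind 1. For a high triple $b=[X,i,o]$, let $T_b$ be the set of labels of the words derived from $X$ that lead from $i$ to $o$. Since $i$ has an entry larger than $R$, it lies below some $\hat\imath\in\widehat{\mathrm{In}(X)}$ with an infinite entry. Thus $T_b$ lies in a constraint of kind 2.

By induction on derivations, every word obtained from $[X,i,o]$ after substitution labels a word derived from $X$ that leads from $i$ to $o$. Similarly, every word obtained from $\langle X,i\rangle$ labels a prefix, executable from $i$, of a word derived from $X$. Hence $\mathcal T\subseteq\mathcal L$.

**(iv) Decomposition of a run.** Let $t$ be a nonempty run, and fix a derivation tree of a word with prefix $t$. We consider only the nodes labeled by nonterminals.

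A node whose yield starts within $t$ has an input content, and so is low or high. A left child has the same input as its parent. A node is *complete* if its yield lies within $t$, and it then has an output content. A node is *upper* if it and all its ancestors are low. An *overflow* is a complete upper node whose output has an entry larger than $R'$.

Consider a complete upper node with no overflow in its subtree. By induction on the subtree, the label of its yield is obtained from its triple. Indeed, its left child is a node of the same sort. Its right child is either of the same sort or high, and in the latter case both its input and its output are bounded by $R'$.

We now select a node $u$.

- *There is no overflow.* Follow the path from the root to the last letter of $t$. Let $u$ be the first high node on it, or its last node if none is high.
- *There is an overflow.* Let $v$ be the first one in post-order. If $v$ uses a rule $X\to a$, let $u=v$. Otherwise, let $u$ be the right child of $v$. This child is high, since it would otherwise be an earlier overflow.

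Write $t=t_1t_2t_3$, where $t_2$ is the part of $t$ in the yield of $u$.

All proper ancestors of $u$ are upper. The subtrees hanging to the left of the path to $u$ have complete upper roots and contain no overflow. The rules for the symbols $\langle X,i\rangle$ then show that the label of $t_1$ is in $\mathcal T$.

The label of $t_2$ is of kind 1 or 2.

In the first case, $t_3$ is empty. In the second, the path from the root to $v$ is a path in the graph of step (ii), ending at some $(X,i)$. So $t_3$ is a prefix of a word of $C(X,i)$, executable from the output of $v$. This output has an entry larger than $R'$, so it lies below some $\hat o\in\widehat{\mathrm{Out}(X,i)}$ with an infinite entry. The label of $t_3$ is therefore of kind 3. ∎

### 4.2 Results

**Theorem 2.** *Let $\mathcal L$ be the constraint of a pushdown Petri net.*

*(a) In every dimension $n$, $\mathcal L$ has a transient exponent $K\le2^{Cn^2}$, where $C$ depends only on the net.*

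*(b) For every $\mathcal A$, we have $\rho=\check\rho$.*

*Proof.* We use induction on $d$. The case $d=0$ is Theorem 1. For $d\ge1$, apply Proposition 4.

A *core* is a word $z_1\cdots z_k$ with $z_i\in T_{b_i}$, where $b_1\cdots b_k$ is a factor of a word generated by $H$. Every word of $\mathcal L$ is a concatenation of one core and at most four words of $\mathcal L'$. Since $\nu_\theta$ is submultiplicative, it suffices to bound it on $\mathcal L'$ and on cores.

(a) Let $\rho<\theta\le M$, and put $\Lambda=M/(\theta-\rho)\ge1$. The constraints forming $\mathcal L'$ have a common transient exponent $K'$, and their CJSRs are at most $\rho$. Hence $\nu_\theta\le\Lambda^{K'}$ on $\mathcal L'$.

Fix a core, and choose finite nonempty sets $F_b\subseteq T_b$ with $z_i\in F_{b_i}$ for all $i$. Regard each nonempty word $z$ in these sets as a *single new letter*, with matrix $\theta^{-|z|}A_z$. Turn each letter $b$ of $H$ into a nonterminal, with rules $b\to z$ for $z\in F_b$. This defines a stack constraint whose size $q_H$ depends only on $H$.

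The new matrices have norms at most $\Lambda^{K'}$. An admissible word of $k$ new letters spells a word of $\mathcal L$ of length at least $k$. For any $\theta'\in(\rho,\theta)$, its product therefore has norm $O((\theta'/\theta)^k)$. So the new CJSR is at most $\rho/\theta<1$.

We apply Theorem 1(a) to the new system, with 1 in place of $\theta$:
$$\nu_\theta(z_1\cdots z_k)\le\Big(\frac{\Lambda^{K'}}{1-\rho/\theta}\Big)^{K(q_H,n)}\le\Lambda^{(K'+1)K(q_H,n)} .$$
Thus $K=4K'+(K'+1)K(q_H,n)$ is a transient exponent. The objects of Proposition 4 do not depend on $n$, so $K\le2^{Cn^2}$.

(b) Let $\theta>\check\rho$. By induction, each constraint forming $\mathcal L'$ has CJSR at most $\check\rho$. The matrices $\theta^{-|z|}A_z$ with $z\in\mathcal L'$ therefore tend to zero as $|z|\to\infty$. In particular, $\nu_\theta$ is bounded on $\mathcal L'$.

For each $b$, choose finitely many of the matrices $\theta^{-|z|}A_z$, $z\in T_b$, that span all the others. Their absolutely convex hull is a neighborhood of zero in this span, so it contains all but finitely many of the others. Adding the exceptions, we obtain a finite nonempty set $F_b\subseteq T_b$ whose absolutely convex hull contains $\theta^{-|z|}A_z$ for every $z\in T_b$.

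Substituting the sets $F_b$ into $H$ and taking factors gives a stack constraint $\mathcal L_0\subseteq\mathcal L$. A product of matrices is linear in each factor, so every core $w$ satisfies $\nu_\theta(w)\le\sup_{\mathcal L_0}\nu_\theta$. This supremum is finite, because Theorem 1(b) gives $\rho(\mathcal L_0,\mathcal A)\le\check\rho<\theta$.

Hence $\nu_\theta$ is bounded on $\mathcal L$, and $\rho\le\theta$. As $\theta>\check\rho$ was arbitrary, $\rho=\check\rho$. ∎

**Corollary 1.** *Let $K$ be a transient exponent of $\mathcal L$, and let $M>0$ bound the norms of all matrices considered.*

*(a) For $l>K$,*
$$\rho^l\le g(l)\le(elM/K)^K\rho^{\,l-K}. \tag{3}$$

*(b) If $\|A_i-A_i'\|\le\delta\le M$ for all $i$, then*
$$|\rho(\mathcal L,\mathcal A)-\rho(\mathcal L,\mathcal A')|\le2M(\delta/M)^{1/(K+1)} .$$

*Proof.* (a) The first inequality is part of Definition 1. If $\rho=0$, let $\theta\to0$ in (1). Otherwise, take $\theta=\rho l/(l-K)$, and note that $\theta^{l-K}\le e^K\rho^{l-K}$. If $\theta\le M$, then (1) gives $g(l)\le(lM/K)^K\theta^{l-K}$. If $\theta>M$, then $g(l)\le M^l\le M^K\theta^{l-K}$.

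(b) Assume $\delta>0$. Let $\theta=\rho+M(\delta/M)^{1/(K+1)}$ and $F=(M/(\theta-\rho))^K\ge1$. Then $\|A_w\|\le F\theta^{|w|}$ on $\mathcal L$, trivially so if $\theta>M$.

For $w\in\mathcal L$ of length $l$, expand $A'_w$ according to the positions at which a difference $A'_i-A_i$ occurs. The blocks between these positions are admissible, so
$$\|A'_w\|\le\sum_{k=0}^l\binom lkF^{k+1}\delta^k\theta^{l-k}=F(\theta+F\delta)^l .$$
Hence $\rho(\mathcal L,\mathcal A')\le\theta+F\delta=\rho+2M(\delta/M)^{1/(K+1)}$. We conclude by symmetry. ∎

**Remark 2.** The lifted bound of [1, Proposition 4] lies between $\rho$ and $g(l)^{1/l}$. For $\rho>0$ and $l>K$, it therefore exceeds $\rho$ by a factor of at most $(elM/(K\rho))^{K/l}$. For a given grammar and rational matrices, (3) with $K=K(q,n)$ also computes the CJSR of a stack constraint to any accuracy.

## 5 Learning stability and instability from continuous states

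### 5.1 Problem formulation

We use the sampling model of [1, Section 4], with weaker assumptions on the words and on the noise. Let $\mathcal L$ be infinite, and fix $l$. We observe $N$ pairs $(x_i,y_i)$ with $y_i=A_{w_i}x_i+\xi_i$, where:

- $x_i$ is uniform on the unit sphere;
- $w_i$ is an unobserved admissible word of length $l$, and each such word has probability at least $p>0$;
- all the $x_i$ and $w_i$ are independent, and the noise is arbitrary subject to $\|\xi_i\|\le W$.

For uniformly sampled words, one may take $p=m^{-l}$.

**Problem 2.** Knowing only $p$, $W$, a positive bound $M\ge\max_i\|A_i\|$ and a transient exponent $K$, bound $\rho$ on both sides with probability at least $1-\beta$.

For a stack constraint, a bound on $q$ provides $K$. For nets, a bound on the description length leaves finitely many candidates, so a common $K$ exists by Theorem 2.

### 5.2 Results

Let $y^*=\max_i\|y_i\|$. For $l>K$, define
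$$\underline\rho=\left(\frac{\max(y^*-W,0)}{(elM/K)^K}\right)^{1/(l-K)},\qquad \overline\rho=\Big(\sqrt{2n}\,(y^*+W)\Big)^{1/l}.$$

**Theorem 3.** *In the setting of Problem 2, let $l>K$ and $N\ge12p^{-1}\log(1/\beta)$. Then $\underline\rho\le\rho$ always holds. With probability at least $1-\beta$, the following hold as well.*

*(a) $\rho\le\overline\rho$.*

*(b) If $\rho>0$ and $\rho^l\ge4\sqrt{2n}\,W$, then*
$$\log\frac{\overline\rho}{\underline\rho}\le\frac{2K\log\big(elM/(K\rho)\big)+\log(8n)}{l-K}.$$

*(c) Let $\varepsilon>0$, and suppose that $W\le1/(4\sqrt{2n})$ and*
$$e^{\varepsilon(l-K)}\ge4\sqrt{2n}\,(elM/K)^K. \tag{4}$$
*Then $\rho\le e^{-\varepsilon}$ implies $\overline\rho<1$, and $\rho\ge e^{\varepsilon}$ implies $\underline\rho>1$.*

*Proof.* We always have $y^*\le g(l)+W$, so (3) gives $\underline\rho\le\rho$.

Fix a word $w$ attaining $g(l)$ and a top right singular vector $v$ of $A_w$. The variable $\langle x_i,v\rangle^2$ has mean $1/n$ and second moment $3/(n(n+2))$. By the Paley–Zygmund inequality, it is at least $1/(2n)$ with probability at least $1/12$. Therefore, except with probability $(1-p/12)^N\le\beta$,
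$$y^*\ge g(l)/\sqrt{2n}-W\ge\rho^l/\sqrt{2n}-W. \tag{5}$$
This proves (a).

For (b), let $G=(elM/(K\rho))^K\ge1$. By (3) and (5),
$$\overline\rho^{\,l}\le2\sqrt{2n}\,G\rho^l,\qquad \underline\rho^{\,l-K}\ge\frac{\rho^{l-K}}{2\sqrt{2n}\,G},$$
and the claim follows by taking logarithms.

For (c), if $\rho\le e^{-\varepsilon}$, then (3) and (4) give $g(l)\le1/(4\sqrt{2n})$. Hence $\overline\rho^{\,l}\le\sqrt{2n}\,(g(l)+2W)\le3/4$. If $\rho\ge e^\varepsilon$, then (5) and (4) give
$$y^*-W\ge\frac{e^{\varepsilon l}}{2\sqrt{2n}}\ge2(elM/K)^K,$$
so $\underline\rho>1$. ∎

For $M\ge1$ and $\varepsilon\le1$, condition (4) holds for some $l=O\big(\varepsilon^{-1}(K\log(2M/\varepsilon)+\log n)\big)$. The length can thus be fixed before any data are collected.

**Remark 3 (The dependence on $q$ is necessary).** With the other parameters fixed and uniform words, Theorem 3 uses a length exponential in $q$ and a number of samples doubly exponential in $q$. No method avoids this.

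Take $n=1$, $A_a=2$ and $A_b=0$. Arbitrary switching gives $\rho=2$. The rules
$$X_0\to a\mid\lambda,\qquad X_{j+1}\to X_jX_j\quad(j<k),\qquad S\to X_k\mid X_kbS$$
define a constraint of size $k+2$ that forbids only runs of more than $2^k$ letters $a$. It gives $\rho=0$. Without noise, the two observation laws coincide for $l\le2^k$, and differ by $2^{-l}$ in total variation for larger $l$. Distinguishing them with constant confidence takes $\Omega(2^{2^k})$ samples.

**Remark 4 (The constraint itself is much harder to learn).** For a Turing machine started on a blank tape, the words that do not encode a halting computation form an effectively context-free language $I$ [10]. Consider the factors of the words in $(\#I)^*$. They are all words if the machine never halts, and all words avoiding $\#z\#$ if $z$ encodes its halting computation. Hence no computable function of the length of a grammar bounds the word length needed to tell its constraint from arbitrary switching. Theorem 3 certifies the system without resolving this question.

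We now show that some restriction on the machine is needed.

**Proposition 5.** *Let $z_0=a$ and $z_k=z_{k-1}b^kz_{k-1}$, and let $\mathcal L$ be the set of factors of these words. Let $A_a=32\,\mathbf e_1\mathbf e_1^\top$ and $A_b=\frac12R_\phi$, where $R_\phi$ is the planar rotation of angle $\phi$.*

*(a) For $\phi=0$, we have $\rho\ge2$ and $\check\rho=1/2$. For $\phi=\pi/(2k)$ with $k\ge1$, we have $\rho=1/2$.*

*(b) Let the noise be independent and uniform on a ball of radius $W>0$. No test using a bounded number of observations of bounded length distinguishes $\rho\le1/2$ from $\rho\ge2$, for all $\phi$, with error probability at most $1/3$.*

*Proof.* (a) The word $z_k$ has $2^k$ letters $a$ and fewer than $2^{k+1}$ letters $b$. For $\phi=0$, this gives $\|A_{z_k}\|\ge2^{3\cdot2^k}\ge2^{|z_k|}$, so $\rho\ge2$.

The $j$-th gap between consecutive letters $a$ has length $k$ exactly when $j\equiv2^{k-1}\pmod{2^k}$. Hence every admissible word with more than $2^k$ letters $a$ contains $ab^ka$. As this holds for every $k$, the only periodic words are the powers of $b$, and $\check\rho=1/2$.

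For $\phi=\pi/(2k)$, we have $A_{ab^ka}=0$. A nonzero admissible product then contains at most $2^k$ factors $A_a$, so $\rho=1/2$.

(b) As $\phi\to0$, the finitely many products of bounded length converge to their values at $\phi=0$. Since the noise has a density, the law of the data converges in total variation. By (a), the correct answers at $\phi=\pi/(2k)$ and at $\phi=0$ differ. ∎

**Corollary 2.** *Consider machines with finite control, silent moves, $s$ stacks, $t$ counters with zero tests, and any number of buffers. Each of the following holds for all their constraints, in all dimensions, if and only if $s+t\le1$:*

- *the formula $\rho=\check\rho$;*
- *the continuity of $\rho$ in $\mathcal A$;*
- *for all $M,\varepsilon,\beta>0$, the existence of a test that separates $\rho\le e^{-\varepsilon}$ from $\rho\ge e^\varepsilon$ with error at most $\beta$, for modes of norm at most $M$, using fixed $l$ and $N$, uniform words, and noise level $W=1/(4\sqrt{2n})$.*

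*Proof.* A stack simulates a counter with zero tests. For $s+t\le1$, we apply Theorem 2, Corollary 1 and Theorem 3. For $s+t\ge2$, the machine can simulate a Turing machine with silent moves [15]. It can thus write the infinite word $\lim_kz_k$, and Proposition 5 applies. ∎

## 6 Application to Networked Control Systems

Consider a plant $x(k+1)=Ax(k)+u(k)$ controlled over a network. During an outage, the plant runs in open loop (mode 1). An outage of $k$ steps is followed by exactly $k$ steps of a catch-up controller (mode 2), and then by the nominal controller (mode 3). This is the stack constraint of size 2 given by
$$S\to\lambda\mid X3S,\qquad X\to\lambda\mid1X2 .$$
Let $0<\alpha<1$ and $h>1$, let $\phi/\pi$ be irrational, and take
$$A_1=\alpha R_\phi,\qquad A_2=\alpha R_{-\phi},\qquad A_3=\alpha h\,\mathbf e_1\mathbf e_2^\top .$$

Since $A_3A_2^kA_1^kA_3=0$, we have $g(l)=h\alpha^l$ for $l\ge1$, and $\rho=\alpha$. This value is attained by the periodic word $1$. For $W\le1/8$, Theorem 3(a) certifies stability as soon as $h\alpha^l<1/4$, since the proof of that part does not use $l>K$. On a given system, the certificate can thus appear long before the worst-case length (4).

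No labeled graph containing this constraint has the same CJSR. Suppose that a graph with $U$ nodes accepts all admissible words. Reading $(1^U2^U3)^U$, we find a cycle labeled by a power of $1^U2^U3$. Each run $1^U$ contains a cycle of length at most $U$. Hence, for every $j$, some power of $v_j=1^{U+jU!}2^U3$ labels a cycle. Now
$$r(A_{v_j})=\alpha^{|v_j|}\,h\,|\sin(jU!\,\phi)|,$$
which exceeds $\alpha^{|v_j|}$ for a suitable $j$ independent of $\alpha$. Every fixed graph model is therefore unstable for $\alpha$ close enough to 1, although the system is stable for all $\alpha<1$.

## 7 Conclusions

We showed that two-sided stability guarantees from continuous states do not require a finite switching graph. With one stack and any number of buffers, periodic signals determine the CJSR, and transients are uniformly polynomial. A second stack destroys both properties.

Several questions remain open. With buffers, our proof gives no explicit bound on $K$, because Lemma 3 is not constructive. For one stack, the order $2^{\Theta(qn^2)}$ is optimal for periodic signals, but we do not know the best dependence of the transient exponent on $n$. Finally, Remark 3 shows that practical sample sizes will need either more structure or observations of the discrete state.

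## Appendix A. Proof of Lemma 1

Since the JSR is less than $\eta$, there is a norm with $|Y_ix|_0\le\eta|x|_0$ for all $i$ and $x$ [4, Lemma 2]. For $\delta>0$, the formula
$$|x|_1=\sup_J\|\Phi Y_Jx\|+\delta|x|_0$$
defines a second norm, and $|Y_ix|_1\le|x|_1$.

By John's theorem, there are Euclidean norms with $\|x\|_k\le|x|_k\le\sqrt D\|x\|_k$ for $k=0,1$. Choose a basis $f_1,\dots,f_D$ that is orthonormal for $\|\cdot\|_1$ and orthogonal for $\|\cdot\|_0$, and put $\mu_a=\|f_a\|_0$. In this basis,
$$|(Y_i)_{ab}|\le\sqrt D\,\min\big(1,\ \eta\mu_b/\mu_a\big).$$

Each entry of $Y_1\cdots Y_D$ is a sum of $D^{D-1}$ terms $\prod_{k=1}^D(Y_k)_{a_{k-1}a_k}$. The $D+1$ numbers $\mu_{a_0},\dots,\mu_{a_D}$ cannot be strictly increasing, so each term has modulus at most $D^{D/2}\eta$. The operator norm of the product is thus at most $D^{3D/2}\eta$ for $\|\cdot\|_1$, and at most $D^{(3D+1)/2}\eta\le D^{2D}\eta$ for $|\cdot|_1$. Hence
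$$\|\Phi Y_1\cdots Y_Dz\|\le|Y_1\cdots Y_Dz|_1\le D^{2D}\eta\,|z|_1 ,$$
and we let $\delta\to0$. ∎

## Appendix B. Proof of Proposition 3

We double the length of a word once for each combination of a nonterminal and a pair of states. This idea is familiar from lower bounds on the rational index of context-free languages [17].

Take $q$ nonterminals, and let $Q=qn^2$. List all triples formed by a nonterminal and two elements of $[n]$ as $(X_k,i_k,j_k)$, $k\in[Q]$. Add a start symbol $S$, and use the rules
$$S\to\lambda\mid X_Q\,\#\,S,\qquad X_1\to f,\qquad X_{k+1}\to a_kX_kb_kX_kc_k\quad(k<Q).$$
Writing $E(i,j)=\mathbf e_j\mathbf e_i^\top$, and with $h>0$, set
$$A_f=E(i_1,j_1),\qquad A_\#=h\,E(j_Q,i_Q),$$
$$A_{a_k}=E(i_{k+1},i_k),\qquad A_{b_k}=E(j_k,i_k),\qquad A_{c_k}=E(j_k,j_{k+1}).$$
Let $z_1=f$ and $z_{k+1}=a_kz_kb_kz_kc_k$. Then $|z_k|=2^{k+1}-3$ and $A_{z_k}=E(i_k,j_k)$.

We claim that if $X_k\Rightarrow^*z$ and $\mathbf e_{j_k}^\top A_z\mathbf e_{i_k}\ne0$, then $z=z_k$. The nonterminal, together with the first and last letters of $z$, forces the first rule to be the one associated with the $k$-th triple. If $k>1$, the letters of this rule force both subwords to satisfy the same hypothesis for $k-1$. The claim follows by induction.

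A periodic word without $\#$ has spectral radius at most 1. Let $v$ be a periodic word containing $\#$, with $r(A_v)>0$. Then $v^2$ has a factor $\#z\#$ with nonzero product, where $X_Q\Rightarrow^*z$ and $|z|<|v|$. By the claim, $z=z_Q$, so $|v|\ge2^{Q+1}-2\ge2^Q$. Thus $\check\rho_l\le1$ for $l<2^Q$.

Finally, $z_Q\#$ is periodic and its product has spectral radius $h$. Hence $\rho\to\infty$ as $h\to\infty$. ∎

## References

[1] A. Banse, Z. Wang, R. M. Jungers. Learning stability guarantees for constrained switching linear systems from noisy observations. arXiv:2302.05249, 2023.

[2] M. A. Berger, Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.* 166, 1992.

[3] J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.* 368, 2003.

[4] E. Breuillard. On the joint spectral radius. arXiv:2103.09089, 2021.

[5] V. Bui. Growth of bilinear maps III: Decidability. arXiv:2201.09850, 2022.

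[6] K. Chatterjee, Y. Velner. Mean-payoff pushdown games. *LICS*, 2012.

[7] M. J. Colbrook, G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

[8] X. Dai. A Gel'fand-type spectral radius formula and stability of linear constrained switching systems. *Linear Algebra Appl.* 436, 2012.

[9] J. Epperlein, F. Wirth. The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633, 2023.

[10] J. E. Hopcroft, J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation.* Addison-Wesley, 1979.

[11] R. M. Karp, R. E. Miller. Parallel program schemata. *J. Comput. System Sci.* 3, 1969.

[12] J. Kenanian, A. Balkan, R. M. Jungers, P. Tabuada. Data driven stability analysis of black-box switched linear systems. *Automatica* 109, 2019.

[13] V. Kozyakin. The Berger–Wang formula for the Markovian joint spectral radius. *Linear Algebra Appl.* 448, 2014.

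[14] J. Leroux, G. Sutre, P. Totzke. On the coverability problem for pushdown vector addition systems in one dimension. *ICALP*, 2015.

[15] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[16] M. Philippe, R. Essick, G. Dullerud, R. M. Jungers. Stability of discrete-time switching systems with constrained switching sequences. *Automatica* 72, 2016.

[17] L. Pierre. Rational indexes of generators of the cone of context-free languages. *Theoret. Comput. Sci.* 95, 1992.

[18] A. Vuille, G. O. Berger, R. M. Jungers. Direct vs. indirect data-driven control: Case-study of switching systems stability. arXiv:2608.20207, 2026.
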